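# A Short Proof of the Approximation Ratio Formula for Max-Linear Online Bin Packing Algorithms with Complement-Closed Item Sizes

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Fujiwara, Wanikawa, and Yamamoto gave a closed formula for the asymptotic approximation ratio of an online bin packing algorithm. It assumes that the item sizes form a finite complement-closed sequence and that the number of used bins is, up to a bounded error, a maximum of finitely many linear functions of the item counts. We prove their theorem, under exactly these assumptions, by two direct estimates and without auxiliary lemmas. The same method gives the exact ratio for any finite set of item sizes, provided that the number of used bins is within a constant of a convex function of the item counts.

***key words:*** *bin packing problem, online algorithm, competitive analysis, weighting function*

## 1. Introduction

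In the bin packing problem, a sequence $I$ of items with sizes in $(0,1]$ must be assigned to as few bins of capacity one as possible. An *online algorithm* places each item before it sees the next one and never moves it afterwards. All algorithms in this paper are deterministic.

Write $ALG(I)$ for the number of bins that an algorithm $ALG$ uses on $I$, and $OPT(I)$ for the minimum possible number. The *asymptotic approximation ratio* of $ALG$ is

$$R_{ALG}=\lim_{N\to\infty}\sup\left\{\frac{ALG(I)}{OPT(I)}\;\middle|\;OPT(I)\ge N\right\}.\tag{1}$$

Fujiwara, Wanikawa, and Yamamoto [1] found a formula for $R_{ALG}$ that holds when the item sizes are *complement-closed* and the online algorithm is *max-linear*; both terms are defined in Sect. 2. They used it to design algorithms by linear optimization. The purpose of this paper is to prove that formula more simply.

### 1.1 Our Contribution

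The proof in [1] has three stages.

- Lemma 1 of [1] reduces the inputs of optimal value $m$ to the set $E_m$ of sums of $m$ full bins.
- Lemma 2 of [1] rescales $E_m$, places it between a polytope and its vertex set, and determines the maximum of a linear function over it.
- The final argument bounds a doubly indexed family of maxima, and interchanges a maximum with another maximum, a supremum, and a limit.

Our proof (Sect. 3.2) evaluates a linear function on *one bin at a time*. There is then no need to optimize over $E_m$, so that set, its rescaling, and the second stage disappear. Each half of our proof fixes a single linear function, so the interchanges disappear as well. Of the first stage we keep only the observation that filling up the optimal bins cannot help an online algorithm, and we justify it on the spot.

In Sect. 4 we apply the method to arbitrary finite sets of sizes and to algorithms whose number of bins is within a constant of a convex function. Both directions are suggested in the concluding remarks of [1].

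### 1.2 Related Work

The closest work is [1]. Theorem 1 below is its main theorem, and the idea of filling up the optimal bins comes from the proof of its Lemma 1.

Adding up item weights over the bins of an optimal solution is the classical weighting technique; see Johnson et al. [2] and Lee and Lee [3]. Repeating a heavy bin to show that such a bound is tight is also standard, as in the analysis of HARMONIC [3]. Seiden [4] extended the technique to several weights per item. Han et al. [5] bound the cost of Super Harmonic by a maximum of total weights plus a constant, which is a one-sided form of the max-linear condition. We claim none of these ideas as new. Our point is that, together with the filling step, they already give the exact formula.

We know of no proof of Theorem 1 other than that of [1], so we compare with that one. Fujiwara et al. [6] later gave a framework for the design and analysis of algorithms with two item sizes. We have seen only the abstract of [6], which does not announce a new proof of the theorem.

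## 2. Conditions on Item Sizes and Online Algorithms

We recall the setting of [1]. Fix a sequence of sizes $\boldsymbol s=(s_1,\dots,s_d)\in(0,1]^d$, from which all items are drawn. A vector $\boldsymbol n\in\mathbb Z_{\ge0}^d$ *represents* every input that has $n_j$ items of size $s_j$ for each $j$. The optimal value of such an input is written $OPT(\boldsymbol n)$. A dot denotes the inner product, and inequalities between vectors are entrywise.

### 2.1 Condition on Item Sizes

A *packing* is a vector $\boldsymbol u\in\mathbb Z_{\ge0}^d$ with $\boldsymbol s\cdot\boldsymbol u\le1$, that is, a possible content of one bin. It is *full* if $\boldsymbol s\cdot\boldsymbol u=1$. There are finitely many packings.

**Definition 1.** *The sequence $\boldsymbol s$ is* complement-closed *if for every packing $\boldsymbol u$ there is a full packing $\boldsymbol u'\ge\boldsymbol u$.*

For such a sequence a full packing exists, as we see by taking $\boldsymbol u=\boldsymbol 0$. Let $E$ be the convex hull of the full packings, and let $\boldsymbol v^{(1)},\dots,\boldsymbol v^{(q')}$ be its vertices.

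The convex hull of a finite set $S\subset\mathbb R^d$ equals the convex hull of its vertices, and these vertices belong to $S$ [7, Proposition 2.2]. This textbook fact, which [1] also takes for granted, is the only result we quote. For $E$ it says:

**(V)** *Every full packing is a convex combination of the vertices of $E$, and every vertex of $E$ is a full packing.*

### 2.2 Condition on Online Algorithms

**Definition 2.** *An online algorithm $ALG$ is in* class max-linear *if it uses the same number $ALG(\boldsymbol n)$ of bins on all inputs represented by $\boldsymbol n$, and*

$$ALG(\boldsymbol n)=\max_{1\le i\le M}\bigl(\boldsymbol a^{(i)}\cdot\boldsymbol n+\delta_i(\boldsymbol n)\bigr)\qquad(\boldsymbol n\in\mathbb Z_{\ge0}^d)\tag{2}$$

*for some vectors $\boldsymbol a^{(1)},\dots,\boldsymbol a^{(M)}\in\mathbb R^d$ and real functions $\delta_1,\dots,\delta_M$ satisfying $|\delta_i(\boldsymbol n)|<\Delta$ for a constant $\Delta$.*

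As in [1], the entries of $\boldsymbol a^{(i)}$ may be negative.

## 3. Formula for the Asymptotic Approximation Ratio

**Theorem 1** (Fujiwara, Wanikawa, and Yamamoto [1]). *Let the item sizes be drawn from a complement-closed sequence, and let $ALG$ be an online algorithm in class max-linear. Then $R_{ALG}=\rho$, where*

$$\rho=\max_{1\le i\le M,\;1\le k\le q'}\boldsymbol a^{(i)}\cdot\boldsymbol v^{(k)}.$$

### 3.1 An Example with Algorithm HARMONIC

Take $\boldsymbol s=(\frac35,\frac25,\frac15)$, which is complement-closed. Algorithm HARMONIC [3] packs these three sizes separately and uses $n_1+\lceil n_2/2\rceil+\lceil n_3/5\rceil$ bins. Thus (2) holds with $M=1$, $\boldsymbol a^{(1)}=(1,\frac12,\frac15)$, and $\Delta=2$.

The vertices of $E$ are $(1,1,0)$, $(1,0,2)$, $(0,2,1)$, and $(0,0,5)$. Their inner products with $\boldsymbol a^{(1)}$ are $\frac32$, $\frac75$, $\frac65$, and $1$, so the ratio is $\frac32$. Regarding these numbers as weights, we can see why: no bin weighs more than $\frac32$, and the bin $(1,1,0)$ of that weight can be repeated as often as we like. The proof follows this pattern.

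### 3.2 Proof

*Proof of Theorem 1.* **Upper bound.** Let $OPT(\boldsymbol n)=m\ge1$. Fill up the $m$ bins of an optimal solution to full packings $\boldsymbol u^{(1)},\dots,\boldsymbol u^{(m)}$, and let $\boldsymbol n'$ be their sum. The added items may arrive last, and an online algorithm never empties a bin, so $ALG(\boldsymbol n)\le ALG(\boldsymbol n')$. Let $i$ attain the maximum in (2) for $\boldsymbol n'$. By (V), $\boldsymbol a^{(i)}\cdot\boldsymbol u^{(t)}\le\rho$ for every $t$. Hence

$$ALG(\boldsymbol n)\le ALG(\boldsymbol n')=\sum_{t=1}^m\boldsymbol a^{(i)}\cdot\boldsymbol u^{(t)}+\delta_i(\boldsymbol n')<\rho m+\Delta.$$

**Lower bound.** Choose $i$ and $k$ with $\boldsymbol a^{(i)}\cdot\boldsymbol v^{(k)}=\rho$. By (V), $\boldsymbol v^{(k)}$ is a full packing, so $OPT(m\boldsymbol v^{(k)})=m$ for every $m\ge1$. By (2),

$$ALG(m\boldsymbol v^{(k)})>\rho m-\Delta.$$

The supremum in (1) is therefore within $\Delta/N$ of $\rho$, and $R_{ALG}=\rho$. □

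### 3.3 Why the Online Property Is Needed

The filling step is the only place where we used that $ALG$ is online. The following example, which is not part of the proof, shows that (2) alone would not suffice.

Let $\boldsymbol s=(\frac25,\frac15)$. This sequence is complement-closed, and the vertices of $E$ are $(2,1)$ and $(0,5)$. Consider an offline algorithm that first forms as many bins $(2,1)$ as possible. If $n_1\ge2n_2$, it gives each remaining item its own bin. Otherwise at most one item of size $\frac25$ remains, and it packs the remaining items so that all bins but one are full. It uses

$$\max\left\{n_1-n_2,\ \left\lceil\frac{2n_1+n_2}{5}\right\rceil\right\}$$

bins, which has the form (2) with $\rho=1$. On $\boldsymbol n=(2m,0)$, however, it uses $2m$ bins while $OPT(\boldsymbol n)=m$.

## 4. Application to Arbitrary Finite Sets of Item Sizes

If we maximize over all packings instead of the full ones, the filling step can be omitted, and complement-closedness with it. Let $P$ be the set of nonzero packings.

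**Theorem 2.** *Let the item sizes be drawn from any sequence $\boldsymbol s\in(0,1]^d$, and let $ALG$ be an online or offline algorithm. Suppose that there are a convex function $f:\mathbb R_{\ge0}^d\to\mathbb R$ and a constant $\Delta$ such that $|ALG(I)-f(\boldsymbol n)|<\Delta$ whenever $\boldsymbol n$ represents $I$. Then*

$$R_{ALG}=\max_{\boldsymbol p\in P}\ \lim_{m\to\infty}\frac{f(m\boldsymbol p)}{m}.$$

*Proof.* For $\boldsymbol p\in P$, the quotient $(f(m\boldsymbol p)-f(\boldsymbol 0))/m$ is nondecreasing in $m$ by convexity. It is bounded above because $ALG$ uses at most one bin per item. So the limits exist, and their maximum $\sigma$ satisfies $f(m\boldsymbol p)\le\sigma m+f(\boldsymbol 0)$ for all $\boldsymbol p\in P$ and $m\ge1$.

Let $I$ be represented by $\boldsymbol n$ and have an optimal solution $\boldsymbol u^{(1)},\dots,\boldsymbol u^{(m)}\in P$. Since $\boldsymbol n$ is the average of the points $m\boldsymbol u^{(t)}$, convexity gives

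$$ALG(I)<\frac1m\sum_{t=1}^m f(m\boldsymbol u^{(t)})+\Delta\le\sigma m+f(\boldsymbol 0)+\Delta.$$

Thus $R_{ALG}\le\sigma$.

Conversely, let $\boldsymbol p$ attain $\sigma$, and let $I_m$ be an input represented by $m\boldsymbol p$. Then $m\,(\boldsymbol s\cdot\boldsymbol p)\le OPT(I_m)\le m$. Hence $OPT(I_m)\to\infty$, and

$$\frac{ALG(I_m)}{OPT(I_m)}\ge\frac{ALG(I_m)}{m}>\frac{f(m\boldsymbol p)-\Delta}{m}\longrightarrow\sigma.$$

Thus $R_{ALG}\ge\sigma$. □

For an algorithm in class max-linear we may take $f(\boldsymbol x)=\max_i\boldsymbol a^{(i)}\cdot\boldsymbol x$. This gives

$$R_{ALG}=\max_{1\le i\le M,\;\boldsymbol p\in P}\boldsymbol a^{(i)}\cdot\boldsymbol p$$

for every finite sequence of sizes. For instance, $\boldsymbol s=(0.51,0.34)$ admits no full packing at all. Here HARMONIC uses $n_1+\lceil n_2/2\rceil$ bins and $P=\{(1,0),(0,1),(1,1),(0,2)\}$, so its ratio is $\frac32$.

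## 5. Concluding Remarks

For complement-closed sizes and max-linear online algorithms, the formula of [1] follows from bounding the weight of each filled optimal bin and repeating a heaviest one. Complement-closedness and the online property serve to restrict the maximum to full packings.

Both theorems need a finite set of sizes and a two-sided estimate on the number of used bins. If only the upper estimate is known, the same arguments give only an upper bound on the ratio.
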